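# Legendre functions and characteristics: a proof from one inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

J.-P. Penot showed that, for a generalized Legendre Hamiltonian and where the Lax infimum is attained, the subgradients of the Lax function are carried by characteristics. Under a further assumption on the epigraph of the Hamiltonian, he showed that they satisfy the Hamilton-Jacobi equation. We read both conclusions off a single inequality, in any Banach space, for any subdifferential obeying his axioms, and without the assumption on the epigraph. We also prove his transport result for the Hopf formula. Two accompanying claims of his paper, an extension to the limiting subdifferential and a subsolution property of the Hopf function, are false in their stated generality. We give counterexamples and prove them under additional assumptions.

**Key words:** characteristics, Hamilton-Jacobi equations, Hopf formula, Lax formula, Legendre function, subdifferential

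**Mathematics Subject Classification:** 49J52, 35F21

## 1 Introduction

The Legendre transform exchanges velocities and momenta, and Ekeland [1] showed that this exchange remains useful without convexity. On that basis Penot [7] introduced a class of generalized Legendre functions. It lets him treat the classical method of characteristics together with a part of the convex theory of Rockafellar and Wolenski [9].

Our aim is a simpler proof of the main result of [7], the description of the Lax function given in its Propositions 6.2 and 6.3. Both are contained in Theorem 3.1 below. We also treat the companion result for the Hopf formula, [7, Prop. 7.1].

In [7] the equation is reached by the method of Imbert [3] and Penot and Volle [8]. One transforms the indicator function of the epigraph of the Hamiltonian, rewrites the Lax function as an infimal convolution in space and time, and returns to the Hamiltonian through normal cones. Characteristics are then obtained by a separate argument. We need none of these constructions: we vary the starting point, the velocity and the duration of a straight path, one at a time. This also removes the assumption on the epigraph, which for the Fréchet and directional subdifferentials forces the Hamiltonian to be convex.

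The ingredients have antecedents. The first two variations amount to the known estimate for subgradients of an exact infimal convolution, on which [7, Prop. 6.3] also rests (see [6] for related estimates). Moving along the minimizing segment is classical. In [2, §3.3.2] it gives one of two opposite inequalities, while the other comes from the semigroup property, hence from convexity. Nguyen Hoang [5] treats strictly convex Hamiltonians by differentiating the conjugate. The simplification here is that prolonging the segment past its end gives an equality at once, so that neither convexity nor differentiability is needed.

Two claims of [7] are not recovered as printed, because they are false.

- Propositions 6.2 and 6.3 are also asserted there for the limiting subdifferential, which does not obey the axioms of [7], when the Hamiltonian is continuous. Examples 2 and 3 refute this, and Corollary 4.1 is a substitute.
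- The subsolution clause of Proposition 7.1 fails for the directional subdifferential on a Hilbert space (Example 4). We prove it, except at a final time, in finite dimensions and in two infinite-dimensional cases.

Section 2 fixes the framework and Section 3 contains the main proof. Sections 4 and 5, on which that proof does not depend, deal with the limiting subdifferential and the Hopf formula.

## 2 Preliminaries: subdifferentials and Legendre functions

Let $X$ be a Banach space, $Y:=X^*$ and $\mathbb R_\infty:=\mathbb R\cup\{+\infty\}$. The indicator function $\iota_S$ is $0$ on $S$ and $+\infty$ elsewhere. Subgradients of functions on $Y$ are taken in $X$, and $\partial f(x)$ is empty unless $f(x)$ is finite. The *subjet* of $f$ is
$$Jf:=\{(x,p,f(x)) : p\in\partial f(x)\}.$$

We use the following axioms for a subdifferential $\partial$. The first and last are stated in [7]. The others belong to the list [4] adopted there.

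**(S1)** On convex functions, $\partial$ is the subdifferential of convex analysis.

**(S2)** The set $\partial f(x)$ depends only on $f$ near $x$. If $k(z)=\lambda f(Bz+b)+c$, with $B$ an isomorphism and $\lambda>0$, then $\partial k(z)=\lambda B^T\partial f(Bz+b)$.

**(S3)** If $k(z,n)=\varphi(z)+\psi(n)$ and $(z^*,n^*)\in\partial k(z,n)$, then $z^*\in\partial\varphi(z)$.

**(S4)** If $f=\inf_r j(\cdot,r)$, $f(x)=j(x,r)$ and $p\in\partial f(x)$, then $(p,0)\in\partial j(x,r)$.

The principal examples are defined by the condition
$$\liminf_n\Big(\frac{f(x+\tau_nv_n)-f(x)}{\tau_n}-\langle p,v_n\rangle\Big)\ge0\qquad\text{whenever }\tau_n\downarrow0. \tag{1}$$
One has $p\in\partial_Ff(x)$ (*Fréchet*) if (1) holds for all bounded sequences $(v_n)$. One has $p\in\partial_Df(x)$ (*directional*) if it holds for all sequences with a nonzero limit. The two agree in finite dimensions.

The next lemma says that a subgradient of a function passes to any function touching it from above.

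**Lemma 2.1** *Let $A:Z\to W$ be a continuous linear map between Banach spaces with a continuous linear left inverse, and let $\lambda>0$. If $f(Az+b)\le\lambda\varphi(z)+c$ for all $z$, with equality at $z_0$, then*
$$A^T\partial f(Az_0+b)\subset\lambda\,\partial\varphi(z_0).$$

**Proof.** For $\partial_F$ and $\partial_D$ this is immediate from (1). In general, (S2) reduces us to $W=Z\times N$, $Az+b=(z,0)$, $\lambda=1$, $c=0$. Put $j(z,n,r):=f(z,n)$ for $r\le0$ and $j(z,n,r):=\varphi(z)+\iota_{\{0\}}(n)$ for $r>0$, with the convention $-\infty+\infty=+\infty$. Then $f=\inf_rj(\cdot,\cdot,r)$, and at $(z_0,0)$ the infimum is attained at $r=1$. If $(z^*,n^*)\in\partial f(z_0,0)$, then $(z^*,n^*,0)\in\partial j(z_0,0,1)$ by (S4). Locality and (S3) give $z^*\in\partial\varphi(z_0)$. $\square$

The following restates [7, Def. 4.6].

**Definition 2.2** *A proper function $f:X\to\mathbb R_\infty$ is a Legendre function, with transform $f^L:Y\to\mathbb R_\infty$, if*
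$$p\in\partial f(x)\iff x\in\partial f^L(p),\qquad\text{and then}\quad f(x)+f^L(p)=\langle p,x\rangle, \tag{2}$$
*and if each of $k=f$ and $k=f^L$ has the following two properties. It is lower semicontinuous on its domain. Each $a\in\operatorname{dom}k$ is a limit of points $a_n$ having subgradients $a_n^*$ with $k(a_n)\to k(a)$ and $\langle a_n^*,a_n-a\rangle\to0$.*

The definition is symmetric, and one sets $(f^L)^L=f$. Our proofs use only (2).

## 3 Characteristics and the Lax formula

Let $H:Y\to\mathbb R_\infty$ be a Legendre function, let $L:=H^L$, and let $g:X\to\mathbb R_\infty$ be arbitrary. The problem
$$D_tu+H(D_xu)=0,\qquad u(\cdot,0)=g$$
has the characteristic system
$$\widehat x'\in\partial H(\widehat y),\qquad\widehat y'=0,\qquad\widehat z'=\langle\widehat y,\widehat x'\rangle-H(\widehat y).$$
For $p\in\partial g(w)$ and $v\in\partial H(p)$, a solution issued from $(w,p,g(w))\in Jg$ is
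$$s\mapsto\big(w+sv,\ p,\ g(w)+s(\langle p,v\rangle-H(p))\big). \tag{3}$$

The Lax function is defined for $t>0$ by
$$u(x,t):=u_t(x):=\inf\{g(w)+tL(v) : w+tv=x\}. \tag{4}$$
This is the function $g\,\Box\,(tH)^L$ of [7], since rescaling Definition 2.2 by (S2) gives $(tH)^L=tL(\cdot/t)$.

**Theorem 3.1** *Suppose that at a point $(x,t)$, $t>0$, the infimum (4) is attained at $(w,v)$.*

*(a) If $p\in\partial u_t(x)$, then $p\in\partial g(w)$, $v\in\partial H(p)$, and the characteristic (3) reaches $(x,p,u(x,t))$ at time $t$.*

*(b) If $(p,q)\in\partial u(x,t)$, then $q+H(p)=0$.*

**Proof.** By (4), for all $w',v'\in X$ and $s>0$,
$$u(w'+sv',s)\le g(w')+sL(v'),\qquad\text{with equality at }(w,v,t). \tag{5}$$
We apply Lemma 2.1 to each variable in turn, keeping the other two fixed.

(a) Varying $w'$ gives $p\in\partial g(w)$. Varying $v'$ gives $tp\in t\,\partial L(v)$. By (2), $v\in\partial H(p)$ and
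$$L(v)=\langle p,v\rangle-H(p). \tag{6}$$
So the value of (3) at time $t$ is $(x,p,g(w)+tL(v))=(x,p,u(x,t))$.

(b) The lemma, applied to $x'\mapsto(x',t)$, gives $p\in\partial u_t(x)$, so (6) holds. The right side of (5) is affine in $s>0$, so varying $s$ gives $\langle p,v\rangle+q=L(v)$. Comparing with (6), we get $q=-H(p)$. $\square$

Thus, if the infimum is attained at each point of $\operatorname{dom}\partial u_t$, then $Ju_t$ lies in the image of $Jg$ under the characteristic flow. Together with (a), this is [7, Prop. 6.3]. If the infimum is attained on $X\times(0,\omega)$, then (b) says that $u$ is a unilateral solution there, which is [7, Prop. 6.2]. We have not used the lower semicontinuity of $g$ or the inclusion $\partial\subset\partial_D$, both assumed in [7].

**Remark.** Proposition 6.2 of [7] also assumes that $\iota_E$ is a Legendre function, where $E$ is the epigraph of $H$. Since $0\in\partial\iota_E(e)$ exactly when $e\in E$, relation (2) then gives $E=\partial\iota_E^L(0)$. For $\partial_F$ and $\partial_D$ this set is convex. For these subdifferentials that proposition therefore concerns convex Hamiltonians only.

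**Example 1.** Let $X=\mathbb R^2$, $\partial=\partial_F$ and $H(p)=\frac12(p_1^2-p_2^2)$, so that $L=H$. If $g$ is proper and lower semicontinuous with bounded domain, the infimum (4) is always attained. Theorem 3.1 applies at every point, although $H$ is not convex.

## 4 The case of the limiting subdifferential

Write $p\in\partial_Lf(x)$ if there are $x_n\to x$ and $p_n\in\partial_Df(x_n)$ with $f(x_n)\to f(x)$ and $p_n\to p$ in the weak\* topology. This operator violates (S4), as the formula $-|x|=\min_{r=\pm1}rx$ shows at $x=0$. One can still pass to the limit in Theorem 3.1.

**Corollary 4.1** *Let $H$ be a Legendre function for $\partial_L$.*

*(a) Suppose $H$ is sequentially weak\* continuous and the infimum (4) is attained on $X\times(0,\omega)$. Then $q+H(p)=0$ whenever $0<t<\omega$ and $(p,q)\in\partial_Lu(x,t)$.*

*(b) Suppose $X$ is finite dimensional, $H$ is locally Lipschitz, $g$ is lower semicontinuous, and the infimum (4) is attained on $\operatorname{dom}\partial_Lu_t$. Then, for $\partial=\partial_L$, each point of $Ju_t$ is reached at time $t$ by a characteristic issued from $Jg$.*

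**Proof.** Since $\partial_DL\subset\partial_LL$, the proof of Theorem 3.1 applies to directional subgradients of $u_t$ and $u$, with $v\in\partial_LH(p)$ in the conclusion. Taking limits gives (a).

For (b), let $(x_n,p_n,u_t(x_n))\to(x,p,u_t(x))$ with $p_n\in\partial_Du_t(x_n)$, and let $(w_n,v_n)$ be corresponding minimizers. The vectors $v_n\in\partial_LH(p_n)$ are bounded. So we may assume $v_n\to v$ and $w_n\to w:=x-tv$. A diagonal argument gives $v\in\partial_LH(p)$, and then (2) gives $L(v_n)\to L(v)$. Hence
$$g(w)\le\lim_n g(w_n)=u_t(x)-tL(v)\le g(w).$$
As $p_n\in\partial_Dg(w_n)$, it follows that $p\in\partial_Lg(w)$, and (3) reaches $(x,p,u_t(x))$. $\square$

Norm continuity of $H$ suffices for neither assertion, even if $H$ is smooth and convex.

**Example 2.** Let $X=\ell^2$ with its usual basis $(e_n)$, let $H=\frac12\|\cdot\|^2$, and let $g$ be the indicator function of the unit sphere. The infimum (4) is always attained, and $u(x,t)=(1-\|x\|)^2/(2t)$. The derivatives of $u$ at $(e_n/n,t)$ converge weakly to $(0,-1/(2t^2))$. This element of $\partial_Lu(0,t)$ does not satisfy $q+H(p)=0$. Likewise $0\in\partial_Lu_t(0)$, but a characteristic issued from $Jg$ with $p=0$ stays on the sphere.

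For (b), continuity of $H$ does not suffice even on the line.

**Example 3.** On $\mathbb R$ let
$$H(p)=-\sqrt{p^2+2|p|},\qquad L(v)=|v|-\sqrt{v^2-1}\quad(|v|\ge1),$$
with $L=+\infty$ on $(-1,1)$. The maps $H'$ and $L'$ are inverse bijections between $\{p\ne0\}$ and $\{|v|>1\}$, and $H(p)+L(v)=pv$ at corresponding points. The sets $\partial_LH(0)$ and $\partial_LL(\pm1)$ are empty. Moreover $pH'(p)\to0$ as $p\to0$, and $(|v|-1)L'(v)\to0$ as $|v|\downarrow1$. So $H$ is a continuous Legendre function for $\partial_L$, with transform $L$.

Take $t=1$. Let $g(-1)=-1$, $g(w)=e^{-w}-L(w)$ for $w\ge2$, and $g=+\infty$ elsewhere. The function $w\mapsto g(w)+L(x-w)$ is lower semicontinuous and tends to $0$ as $w\to+\infty$. Its infimum is attained for every $x$:

- If $x>0$, it is negative at $w=-1$.
- If $x<0$, it is negative for large $w$, because $L'(w)\sim-1/(2w^2)$.
- If $x=0$, its minimum is $0$, attained only at $w=-1$.

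On $(-2,0]$ the function $u_1$ equals the infimum over $w\ge2$ alone, so it is Lipschitz there. It has a bounded derivative almost everywhere on that interval, whence $\partial_Lu_1(0)\ne\varnothing$. By (2), a characteristic with $\widehat x(1)=0$ and $\widehat z(1)=u_1(0)$ must start at a minimizer. It would then have velocity $1$, which is not in the range of $\partial_LH$.

## 5 Characteristics and the Hopf formula

Now let $H(r,p)=H_r(p)$ be real valued, convex in $p$ and continuous in $r$, where $r$ ranges over an interval with origin $0$. Let $g$ be a Legendre function. As in [7, §7], assume that $\partial$ is *elementary*, meaning that $\partial f(a)+\partial k(a)\subset\partial(f+k)(a)$. Put
$$h_t:=\int_0^tH_r\,dr,\qquad f_t:=g^L+h_t.$$
Whenever $f_t$ is a Legendre function, put $u(\cdot,t):=u_t:=f_t^L$. In particular $u_0=g$.

A characteristic issued from $(w,p,g(w))\in Jg$ is now given by
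$$\widehat x(s)=w+\int_0^sv(r)\,dr,\qquad\widehat y(s)=p,\qquad\widehat z(s)=g(w)+\langle p,\widehat x(s)-w\rangle-h_s(p),$$
where $v$ is integrable and $v(r)\in\partial H_r(p)$ almost everywhere. For any such selection on $[t,s]$, integrating the subgradient inequality gives
$$\int_t^sv(r)\,dr\in\partial(h_s-h_t)(p). \tag{7}$$

We start the transport argument of [7] at an arbitrary time rather than at $0$. Let $t<s$, let $f_t$ and $f_s$ be Legendre functions, and let $p\in\partial u_t(x)$ and $\xi\in\partial(h_s-h_t)(p)$. Then $x\in\partial f_t(p)$ by (2), so $x+\xi\in\partial f_s(p)$. Using (2) again,
$$p\in\partial u_s(x+\xi),\qquad u_s(x+\xi)=u_t(x)+\langle p,\xi\rangle-\int_t^sH(r,p)\,dr. \tag{8}$$
Both parts of the next statement come from this identity.

**Proposition 5.1** *(a) If $f_s$ is a Legendre function, the characteristic flow at time $s$ carries $Jg$ into $Ju_s$.*

*(b) Let $\partial\subset\partial_D$, and let $f_s$ be a Legendre function for all $s$ in an interval $T$ containing $[t,t+\delta]$, $\delta>0$. If $(p,q)\in\partial u(x,t)$, then $q+H(t,p)\le0$ in each of the following cases:*

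*(i) $X$ is finite dimensional;*

*(ii) $X$ is reflexive, each $H_r$ is continuous, and $\partial\subset\partial_F$;*

*(iii) $r\mapsto\partial H_r(p)$ has an integrable selection on $[t,t+\delta]$ whose primitive has a right derivative at $t$.*

**Proof.** Assertion (a) is (7) and (8) with $t=0$.

For (b), Lemma 2.1 gives $p\in\partial u_t(x)$. Let $\tau_n\downarrow0$ with $\tau_n\le\delta$, and put $k_n:=(h_{t+\tau_n}-h_t)/\tau_n$. For any $v_n\in\partial k_n(p)$, relation (8) yields
$$\frac{u(x+\tau_nv_n,t+\tau_n)-u(x,t)}{\tau_n}-\langle p,v_n\rangle-q=-k_n(p)-q\longrightarrow-H(t,p)-q.$$
By (1), it suffices to choose $(v_n)$ convergent, or merely bounded when $\partial\subset\partial_F$.

In case (iii), take the difference quotients of the primitive, using (7).

In case (ii), the function $\max_{t\le r\le t+\delta}H_r$ is finite, convex and lower semicontinuous on the Banach space $Y$, hence continuous. So all the $k_n$ are bounded above by one constant $C$ on a ball of center $p$ and radius $\rho>0$. They therefore have subgradients $v_n\in Y^*=X$ at $p$. These are bounded, since $\rho\|v_n\|\le C-k_n(p)$.

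Case (i) is contained in case (ii). $\square$

Part (a) is the first assertion of [7, Prop. 7.1]. The proof of the second assertion there differentiates along a characteristic through the given point, and so tacitly uses (iii). A right endpoint of $T$ must be excluded: if $u$ is considered only on $X\times T$, the component $q$ can be increased at will at such a time. Even at interior times, conditions (i)–(iii) cannot simply be omitted.

**Example 4.** Let $X=L^2(\mathbb R)$ and $\partial=\partial_D$. Choose a smooth function $\theta$ with compact support and $\|\theta\|=1$. For $s\ne1$ put
$$e(s):=\theta(\cdot-\log|s-1|),\qquad\gamma(s):=(s-1)e(s),$$
and put $\gamma(1):=0$. Both $e(s)$ and $\gamma'(s)=(\theta-\theta')(\cdot-\log|s-1|)$ tend weakly to $0$ as $s\to1$. Hence $H(r,p):=\langle p,\gamma'(r)\rangle$, with $H(1,p):=0$, is continuous in $r$, and it is linear and continuous in $p$.

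Take $g:=\|\cdot-\gamma(0)\|$. Then $f_s=\iota_B+\langle\cdot,\gamma(s)\rangle$, where $B$ is the closed unit ball. This is a Legendre function for every $s\ge0$, and $u(x,s)=\|x-\gamma(s)\|$. If $\tau_n\downarrow0$ and $(v_n,\sigma_n)\to(v,\sigma)$, the weak convergence of $e(s)$ gives
$$\frac{u(\tau_nv_n,1+\tau_n\sigma_n)-u(0,1)}{\tau_n}\longrightarrow\sqrt{\|v\|^2+\sigma^2}\ \ge\ \sigma.$$
Thus $(p,q):=(0,1)$ belongs to $\partial_Du(0,1)$, while $q+H(1,p)=1>0$.
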